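# Directional penalization and the everywhere failure of the multiplier rule

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C29, 49K27, 49J53, 46G25

**Keywords:** Penalization; Directional minimal time function; Pareto efficiency; Nonsolid cones; Approximate multipliers; Directional openness

**Abstract.** We study approximate multipliers for Pareto minima, normalized by a vector of the ordering cone. Minimal time penalization provides them along every compact set of directions. In contrast, for every infinite-dimensional Banach decision space and every ordering cone that is not compactly epi-Lipschitzian, we construct a Lipschitz $C^1$ objective for which all points are Pareto minima, although its derivative along a bounded continuous field equals a prescribed negative vector everywhere. On Hilbert spaces there is also a cubic polynomial example, with a field bounded on bounded sets, and degree three is minimal. It comes from an injective cubic map of $\ell^2$ whose derivative is nowhere injective.

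## 1. Introduction

Exact penalization removes the constraints of a problem so that a Fermat rule can be applied. Clarke's penalty is the distance function [2], which Ye [3] adapted to vector problems. Apetrii, Durea and Strugariu [1] replaced it by the directional minimal time function of [4] and obtained necessary conditions for Pareto minima, allowing ordering cones with empty interior.

For such cones, the difficulty is to keep the multipliers from degenerating. Approximate rules with multipliers of norm one hold in great generality [5], but they may say nothing. If $f$ has values in $\ell^2$, with the usual order, and $f'(x)$ is compact, then the coordinate functionals satisfy $y_n^*\circ f'(x)\to0$ whether or not $x$ is efficient.

The directional approach suggests fixing a nonzero vector $e$ of the cone $K$ and looking for positive functionals with
$$
y_n^*(e)=1,\qquad x_n\to\bar x,\qquad \|y_n^*\circ f'(x_n)\|\to0. \tag{1.1}
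$$
Indeed, an objective cannot be open in the direction $-e$ at a Pareto minimum. Directional openness and its applications are developed in [6,8], and in finite dimensions it has a coderivative characterization [7, Theorem 3.4]. The scalar counterpart of (1.1) is the asymptotic Karush–Kuhn–Tucker (KKT) condition. It is necessary in reflexive spaces under weak semicontinuity assumptions [9, Proposition 3.3].

Our aim is to determine the scope of this approach. If the decision space is finite-dimensional, (1.1) holds at every Pareto minimum of a $C^1$ map. If $K$ is compactly epi-Lipschitzian and $e$ is a relative interior point, the exceptions form a nowhere dense set. We prove that in all remaining cases, for every $e$, there are a Lipschitz $C^1$ map $f$ and a bounded continuous field $h$ such that
$$
\text{every point is a Pareto minimum of }f,\qquad f'(x)h(x)=-e\quad\text{for all }x. \tag{1.2}
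$$
Thus (1.1) fails everywhere. In these cases, no necessary condition certified by values and derivatives along a convergent sequence can exclude directional openness.

On Hilbert spaces, (1.2) also occurs for a cubic polynomial, with $h$ bounded on bounded sets. In scalar terms, there is a problem on $\ell^2$ with a linear objective and a cubic equality constraint which has a unique solution for every feasible right-hand side, while none of these solutions is a strong asymptotic KKT point.

The closest counterexample we know is [9, Example 3.6]. It is linear, relies on the nonreflexivity of $\ell^1$, and has no feasible direction for the linearized constraint. Our construction is related instead to the continuous fields without integral curves of Godunov [10], Shkarin [11], and Hájek and Johanis [12], the last of which requires an infinite-dimensional separable quotient. From [11,12] we take the plan of obstructing one instant and then all rational instants, and the use of cutoffs depending on tails of sequences. Here we need more, since the obstruction must be expressed by smooth first integrals. We obtain them by an infinite descent argument. The passage to degree three uses the reduction devised for the Jacobian conjecture in [13,14].

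Section 2 gives the positive results, which are the easier part. Section 3 treats Banach spaces and Section 4 treats polynomials.

All spaces are real Banach spaces, $B_X$ is the closed unit ball, and derivatives are Fréchet derivatives. For a sequence $a$, we put $R_na=(0,\dots,0,a_n,a_{n+1},\dots)$.

## 2. Penalization along a compact set of directions

Throughout, $K\subset Y$ is a closed convex pointed cone, $K\ne\{0\}$, and $K^+$ is its positive dual cone. For $f:X\to Y$ and a closed set $M\subset X$, consider
$$
(\mathcal P)\qquad \min f(x)\quad\text{such that }x\in M.
$$
A point $\bar x\in M$ is a *Pareto minimum* if $f(x)-f(\bar x)\notin-K\setminus\{0\}$ for all $x\in M$. Local minima are defined in the usual way. When $M$ is not mentioned, $M=X$.

A *set of directions* is a nonempty closed bounded convex symmetric set $U\subset X$. Its gauge is denoted by $|\cdot|_U$, and
$$
T_U(x,M):=\inf\{t\ge0\mid (x+tU)\cap M\ne\emptyset\}.
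$$
For $U=[-u,u]$ this is the two-sided form of the penalty in [1]. For $U=B_X$ it is the distance.

Let $e\in K\setminus\{0\}$. A $C^1$ map $f$ satisfies the *rule* $(R_{e,U})$ at $\bar x$ if there are $x_n\to\bar x$ and $y_n^*\in K^+$ such that
$$
y_n^*(e)=1,\qquad \sup_{u\in U}|y_n^*(f'(x_n)u)|\to0.
$$
For $U=B_X$ this is (1.1). The first result is in the spirit of the weak fuzzy multiplier rules of [15].

**Theorem 2.1.** *Let $U$ be compact, let $\bar x$ be a local Pareto minimum of $(\mathcal P)$, and let $f$ be Lipschitz around $\bar x$. For every $e\in K\setminus\{0\}$ and $\varepsilon>0$ there are $x\in M\cap(\bar x+\varepsilon U)$, $y^*\in K^+$ with $y^*(e)=1$, and $L,\delta>0$ such that $x$ minimizes*
$$
z\mapsto y^*(f(z))+LT_U(z,M)+\varepsilon|z-x|_U
$$
*on $x+\delta U$. In particular, if $M=X$ and $f$ is $C^1$, then $(R_{e,U})$ holds at $\bar x$.*

**Proof.** Assume $f(\bar x)=0$. Take $r\in(0,\varepsilon]$ such that the local hypotheses hold on $\bar x+rU$. Put $A=M\cap(\bar x+rU)$ and $\tau=\varepsilon r/8$.

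For $z\in A$ we have $f(z)+\tau e\notin-K$, so some element of $K^+$ is positive at this vector. Since $e\notin-K$, a small perturbation in $K^+$ makes it positive at $e$ too. Compactness of $A$ gives $y_1^*,\dots,y_k^*\in K^+$ with $y_i^*(e)=1$ and $\max_i y_i^*\circ f>-\tau$ on $A$. Choose $\lambda>0$ with $\lambda\log k\le\tau$ and set
$$
\Phi(z)=\lambda\log\sum_{i=1}^k\exp\big(y_i^*(f(z))/\lambda\big).
$$
Then $\Phi>-\tau$ on $A$ and $\Phi(\bar x)\le\tau$. Hence a minimizer $x$ on $A$ of the lower semicontinuous function $\Phi+\frac\varepsilon2|\cdot-\bar x|_U$ satisfies $|x-\bar x|_U\le r/2$.

By Taylor's formula, there is a convex combination $y^*$ of the $y_i^*$ such that
$$
\Phi(z)-\Phi(x)=y^*(f(z)-f(x))+O(|z-x|_U^2).
$$
Therefore, for some $\delta\in(0,r/4]$, the point $x$ minimizes $\psi=y^*\circ f+\varepsilon|\cdot-x|_U$ on $M\cap(x+2\delta U)$. Let $L$ be a Lipschitz constant of $\psi$ on $x+2\delta U$ for $|\cdot|_U$. If $z\in x+\delta U$, then $T_U(z,M)\le\delta$, and this time is attained at some $z'\in M\cap(x+2\delta U)$. Thus $\psi(z)+LT_U(z,M)\ge\psi(z')\ge\psi(x)$.

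The last assertion follows by differentiating along $\pm u$, $u\in U$. $\square$

The cone $K$ is *compactly epi-Lipschitzian* (CEL) if and only if $K+Q$ has nonempty interior for some compact set $Q$. Equivalently, $Y_0=K-K$ is closed and of finite codimension, and the interior $\operatorname{ri}K$ of $K$ in $Y_0$ is nonempty [16]. The positive cones of $c_0$, $\ell^p$ and $L^p[0,1]$, $1\le p<\infty$, are not CEL.

**Proposition 2.2.** *Let $K$ be CEL, $e\in\operatorname{ri}K$, and $f\in C^1(X,Y)$. There is a dense open set $O\subset X$ such that every local Pareto minimum $\bar x\in O$ admits $y^*\in K^+$ with $y^*(e)=1$ and $y^*\circ f'(\bar x)=0$.*

**Proof.** Let $\pi:Y\to Y/Y_0$ be the quotient map. The rank of $\pi f'(x)$ is bounded and lower semicontinuous, so it is locally constant on a dense open set $O$.

Let $\bar x\in O$ be a local Pareto minimum and suppose $f'(\bar x)h\in-\operatorname{ri}K$. Choose a finite-dimensional subspace $X_1\ni h$ on which $\pi f'(\bar x)$ attains its rank. The constant rank theorem on $\bar x+X_1$ gives a $C^1$ curve $\gamma$ with $\gamma(0)=\bar x$, $\gamma'(0)=h$ and $\pi f(\gamma)$ constant. Then $f(\gamma(t))-f(\bar x)\in-\operatorname{ri}K$ for small $t>0$. This contradicts minimality, because $0\notin\operatorname{ri}K$.

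So $V=f'(\bar x)X$ misses $\operatorname{ri}K$. Separation gives $y^*\in Y_0^*$ vanishing on $V\cap Y_0$ and positive on $\operatorname{ri}K$. Write $V=(V\cap Y_0)\oplus V_1$, extend $y^*$ by zero on a finite-dimensional complement of $Y_0$ containing $V_1$, and normalize. $\square$

## 3. Failure of the rule at every point

A set $U\subset X$ is *limited* if every weak$^*$ null sequence in $X^*$ converges uniformly on $U$. We use two classical facts. The unit ball of an infinite-dimensional space is not limited, by the Josefson–Nissenzweig theorem [17, Chapter XII]. If $B_{X^*}$ is weak$^*$ sequentially compact, in particular if $X$ is separable or Asplund, then limited sets are relatively compact [18].

We begin with three lemmas. The first supplies coordinates.

**Lemma 3.1.** *If the set of directions $U$ is not limited, there are $v_n\in U$ and a weak$^*$ null sequence $(v_n^*)$ with $v_m^*(v_n)=\delta_{mn}$. If*
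$$
A(U)\text{ is not relatively compact for some bounded linear }A:X\to\ell^2, \tag{3.1}
$$
*one can also arrange that $x\mapsto(v_n^*(x))$ is bounded from $X$ into $\ell^2$.*

**Proof.** Take a weak$^*$ null sequence $(\varphi_j)$ and $d_j\in U$ with $\varphi_j(d_j)\ge4$. Under (3.1), the tails of the vectors of $A(U)$ are not uniformly small. We can then take $\varphi_j=A^*b_j$, where the $b_j$ are bounded and disjointly supported.

Suppose the first $n-1$ pairs are chosen, and put $P=\sum_{k<n}v_k^*(\cdot)v_k$. There is an infinite set $J$ such that $\sum_{k<n}|v_k^*(d_j-d_i)|\le1$ for $i,j\in J$. Fix $i\in J$. For $j\in J$, the vector $z_j=(I-P)(d_j-d_i)$ belongs to $3U\cap\ker P$.

Choose $j\in J$, larger than the indices already used, with $\varphi_j(z_j)\ge3$ and $\|\varphi_j\circ P\|\le2^{-n}$. Then $v_n=z_j/\varphi_j(z_j)$ and $v_n^*=\varphi_j\circ(I-P)$ have the required properties. $\square$

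Let $E$ be $c_0$ or $\ell^2$. In this section, *regular* means Lipschitz and $C^1$ when $E=c_0$. It means $C^\infty$ with bounded derivatives of every positive order when $E=\ell^2$. For $a\in E$, let $\nu(a)$ be the last index $n$ with $|a_n|\ge1$, or $0$ if there is none. The next map places a large coordinate beyond this index.

**Lemma 3.2.** *There is a locally finite family of regular functions $w_n:E\to[0,2]$ such that $\sum_nw_n\le6$ and, for every $a\in E$, $w_n(a)=2$ for some $n>\nu(a)$.*

**Proof.** Take a regular $b:E\to[0,1]$ equal to $1$ near the origin and to $0$ where $\|a\|_\infty\ge1$. For $c_0$, use an equivalent $C^1$ norm [19]. Take a smooth $\beta:\mathbb R\to[0,2]$ equal to $2$ on $[1,3]$ and to $0$ outside $(1/2,4)$. Define
$$
\sigma_0=0,\qquad \sigma_n(a)=2\sigma_{n-1}(a)+b(R_na),\qquad w_n=\beta\circ\sigma_n.
$$
Since $\sigma_n\ge2\sigma_{n-1}$, at most three of the $w_n(a)$ are nonzero. Near any given point, $b(R_k\cdot)=1$ for some $k$, and there $w_n=0$ for all $n\ge k+2$. Finally, $\sigma_n(a)=0$ for $n\le\nu(a)$, and the first $\sigma_n(a)$ that is at least $1$ is less than $3$. $\square$

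In particular, $w=(w_n)$ is a $C^1$ map from $E$ into $\ell^1$.

**Lemma 3.3.** *Let $K$ not be CEL and let $Q\subset Y$ be compact. There are $y_i\in Y$ with $\sum_i\|y_i\|<\infty$ such that*
$$
c\in\ell^\infty,\quad n\ge1,\quad \sum_ic_iy_i\in K+[0,n]Q\quad\Longrightarrow\quad c=0.
$$

**Proof.** Let $A_{k,n}$ consist of those $(y_i)\in\ell^1(Y)$ for which the displayed inclusion holds for some $c$ with $\|c\|_\infty\le n$ and $|c_k|\ge1/n$. These $c$ form a compact set for coordinatewise convergence, so $A_{k,n}$ is closed.

Fix the $y_i$ with $i\ne k$. Membership in $A_{k,n}$ then forces $y_k\in(K+Q')\cup-(K+Q')$, for a compact set $Q'$ independent of $y_k$. Both sets in this union are closed and nowhere dense, so $A_{k,n}$ has empty interior. By Baire's theorem, some $(y_i)$ belongs to no $A_{k,n}$. $\square$

**Theorem 3.4.** *Suppose that $U$ is not limited and $K$ is not CEL. Let $e_k\in K\setminus\{0\}$ with $\sum_k\|e_k\|<\infty$. There are a Lipschitz $C^1$ map $f:X\to Y$ and continuous maps $h_k:X\to U$ with the following properties.*

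*(i) Every point is a Pareto minimum of $f$. If $X$ is separable, $f$ is injective.*

*(ii) $f'(x)h_k(x)=-e_k$ for all $x$ and $k$. Hence each rule $(R_{e_k,U})$ fails at every point.*

*(iii) For every compact $C\subset X$ and $\varepsilon>0$ there is a Lipschitz $C^1$ map $\tilde f$ such that $\tilde f-f$ and its derivative vanish on $C$ and are bounded by $\varepsilon$ on $X$, while*
$$
\tilde f(x)-te_k\in\tilde f(x+tU)\qquad\text{for all }x\in X,\ t\ge0,\ k\ge1. \tag{3.2}
$$

*Under (3.1), $f$ and $\tilde f$ can be taken $C^\infty$, with bounded derivatives of every positive order, all of which agree on $C$.*

**Proof.** Take $E=\ell^2$ under (3.1), and $E=c_0$ otherwise.

*Step 1: the first integrals.* Split the system of Lemma 3.1 into families $(v_k,v_k^*)_{k\ge1}$ and $(v_{jmn},v_{jmn}^*)_{j,m,n\ge1}$. The operators $S_{jm}a=\sum_na_nv_{jmn}$ map $B_{\ell^1}$ into $U$.

Let $\Lambda\subset X^*$ be a countable set of functionals bounded by $1$ on $U\cup B_X$ and containing a nonzero multiple of each $v_k^*$. If $X$ is separable, let $\Lambda$ also separate points. Enumerate $\Lambda\times\mathbb Q$ as $(\ell_j,r_j)$ and put $t_j(x)=\ell_j(x)-r_j$.

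Fix a smooth odd $\theta:\mathbb R\to[-1,1]$ with $\theta=0$ on $[-1,1]$ and $\theta=1$ on $[2,\infty)$. Then
$$
\theta(s)\theta'(2s)=0\qquad(s\in\mathbb R). \tag{3.3}
$$
Choose $a_{jm}>0$ such that the numbers $\kappa_{jm}=6\|\theta'\|_\infty2^ma_{jm}$ have sum at most $1/2$. With $w$ from Lemma 3.2, define maps from $X$ into $E$ by
$$
\xi_{jm}(x)=a_{jm}^{-1}\big(v_{jmn}^*(x)\big)_n,\qquad
G_{jm}(x)=\xi_{jm}(x)-\theta(2^mt_j(x))\,w(\xi_{j,m+1}(x)).
$$

*Step 2: separation.* We claim that
$$
G_{jm}(x)=G_{jm}(z)\text{ for all }j,m\quad\Longrightarrow\quad \ell(x)=\ell(z)\text{ for all }\ell\in\Lambda. \tag{3.4}
$$
Otherwise, after possibly exchanging $x$ and $z$, there is $j$ with $t_j(x)>0>t_j(z)$. For all large $m$ we then have
$$
\xi_{jm}(x)-\xi_{jm}(z)=w(\xi_{j,m+1}(x))+w(\xi_{j,m+1}(z)).
$$
Put $N_m=\max\{\nu(\xi_{jm}(x)),\nu(\xi_{jm}(z))\}$. By Lemma 3.2, the right side has a coordinate at least $2$ at an index greater than $N_{m+1}$. At that index, one of the two vectors on the left has modulus at least $1$. Thus $N_m>N_{m+1}$ for all large $m$, which is impossible for nonnegative integers.

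*Step 3: the fields.* Define
$$
Z(x)h=\sum_{j,m}2^ma_{jm}\,\theta'(2^mt_j(x))\,\ell_j(h)\,S_{jm}w(\xi_{j,m+1}(x)).
$$
The series converges uniformly in operator norm, so $Z$ is continuous. Also $Z(x)U\subset\frac12U$. Therefore
$$
h_k(x)=\tfrac12\sum_{i\ge0}Z(x)^iv_k
$$
is continuous and has values in $U$. The vector $h=h_k(x)$ satisfies $h=\frac12v_k+Z(x)h$. By biorthogonality,
$$
v_l^*(h)=\tfrac12\delta_{kl},\qquad
\xi_{jm}(h)=2^m\theta'(2^mt_j(x))\,\ell_j(h)\,w(\xi_{j,m+1}(x)). \tag{3.5}
$$
It follows that
$$
G_{jm}'(x)h=-\theta(2^mt_j(x))\,w'(\xi_{j,m+1}(x))\,\xi_{j,m+1}(h)=0, \tag{3.6}
$$
where the last equality uses (3.3) and (3.5) with $m+1$ in place of $m$.

*Step 4: the objective.* List all scalar coordinates of all the $G_{jm}$ as $g_i=\lambda_i-\omega_i$, where $\lambda_i$ is the linear term and $\omega_i$ is bounded and regular. After multiplying $g_i$ by a positive constant, we may assume $\|\lambda_i\|\le1$, $|\omega_i|\le1$ and $\|\omega_i'\|\le1$. If $E=\ell^2$, we also bound the first $i$ derivatives of $\omega_i$ by $1$.

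Apply Lemma 3.3 to the compact set $Q=\{\sum_kc_ke_k\mid |c_k|\le1\}$ and put
$$
f(x)=-2\sum_kv_k^*(x)e_k+\sum_ig_i(x)y_i. \tag{3.7}
$$
This map is regular and can be differentiated termwise. By (3.5) and (3.6), $f'(x)h_k(x)=-e_k$. So $\sup_{u\in U}|y^*(f'(x)u)|\ge1$ whenever $y^*(e_k)=1$, which proves (ii).

If $f(x)-f(z)\in K$, Lemma 3.3 gives $g_i(x)=g_i(z)$ for all $i$. By (3.4), all functionals in $\Lambda$ agree at $x$ and $z$. Hence $f(x)=f(z)$, and $x=z$ in the separable case. This proves (i).

*Step 5: the modification.* By local finiteness, there are integers $n_{jm}$ such that $w_n\circ\xi_{j,m+1}$ vanishes near $C$ for $n>n_{jm}$. In $G_{jm}$, replace $w$ by $(w_1,\dots,w_{n_{jm}},0,\dots)$. Let $\tilde f$ be the resulting map (3.7), with the same constants and vectors.

Then $\tilde f-f=\sum_{i\in I}\omega_iy_i$, where each $\omega_i$ with $i\in I$ vanishes near $C$. By enlarging finitely many $n_{jm}$, we obtain $\sum_{i\in I}\|y_i\|\le\varepsilon$.

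Step 3 applies unchanged and gives continuous $\tilde h_k:X\to U$ with $\tilde f'\tilde h_k=-e_k$. The range of $\tilde h_k$ now lies in the compact set
$$
\tfrac12v_k+\sum_{j,m}\kappa_{jm}\operatorname{conv}\{\pm v_{jmn}\mid n\le n_{jm}\}.
$$
The operator $\gamma\mapsto x+\int_0^{\,\cdot}\tilde h_k(\gamma(s))\,ds$ on $C([0,t],X)$ is continuous and, by the Arzelà–Ascoli theorem, has relatively compact range. Schauder's theorem gives a fixed point $\gamma$. Then $\gamma(t)\in x+tU$ and $\tilde f(\gamma(t))=\tilde f(x)-te_k$. $\square$

The rule is unchanged when $e$ is multiplied by a positive number. So the theorem covers any countable family of normalizations, for instance a dense one if $K$ is separable. Together with Section 2, it gives the announced dichotomy.

**Theorem 3.5.** *Let $U=B_X$ with $X$ arbitrary, or let $U$ be any set of directions in a separable or Asplund space $X$. The following are equivalent.*

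*(a) $U$ is compact or $K$ is CEL.*

*(b) There is $e\in K\setminus\{0\}$ such that, for every $f\in C^1(X,Y)$, the set of local Pareto minima violating $(R_{e,U})$ is nowhere dense.*

*(c) There is $e\in K\setminus\{0\}$ such that, for every Lipschitz $f\in C^1(X,Y)$, this set is not all of $X$.*

**Proof.** Theorem 2.1 and Proposition 2.2 give (a)⇒(b), and (b)⇒(c) is clear. If (a) fails, then $U$ is not limited. For each $e$, Theorem 3.4 with $e_k=2^{-k}e$ contradicts (c). $\square$

Noncompact limited sets of directions are not covered by this result.

**Remark 3.6.** Part (iii) of Theorem 3.4 shows that another sequential rule cannot repair the failure. Consider a necessary condition for Pareto minimality of Lipschitz $C^1$ maps. Suppose that, whenever it holds, it can be certified by the values and derivatives of the objective on some compact set, such as a convergent sequence with its limit.

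Under the hypotheses of Theorem 3.4, the condition holds for $f$ at $\bar x$. It therefore also holds at $\bar x$ for a map $\tilde f$ with the global directional openness property (3.2). Under (3.1), the same applies to conditions for $C^\infty$ maps involving derivatives of any order. For compact $U$, by contrast, $(R_{e_k,U})$ is necessary and excludes (3.2), since (3.2) implies $-e_k\in\operatorname{cl}\tilde f'(x)U$ for all $x$.

## 4. Cubic problems in Hilbert spaces

The preceding construction uses cutoff functions. We now show that the phenomenon persists for polynomials. All polynomials are continuous. A map is called *admissible* if it is continuous and bounded on bounded sets. For a Hilbert space $H$, let $\mathcal A(H)$ be the algebra generated by the real polynomials of degree at most two.

To control approximation errors, we need a Lipschitz substitute for Lemma 3.2.

**Lemma 4.1.** *For $a\in\ell^2$, put $\rho_n=\|R_na\|^2$ and*
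$$
w_1(a)=3\exp(-\rho_1/2),\qquad w_{n+1}(a)=3\psi(a_n)\exp(-\rho_{n+1}/2),
$$
*where $\psi(s)=\operatorname{sign}(s)\sqrt{1-\exp(-s^2)}$. Then $w:\ell^2\to\ell^2$ is $C^1$, $\|w(a)\|=3$, $\|w'(a)\|\le6$, and*
$$
\|R_ka\|\ge1\quad\Longrightarrow\quad\|R_{k+1}w(a)\|>7/3. \tag{4.1}
$$

**Proof.** We have $w_{n+1}^2=9(\exp(-\rho_{n+1})-\exp(-\rho_n))$. Summation gives $\|w\|=3$ and $\|R_{k+1}w\|^2=9(1-\exp(-\rho_k))$, which implies (4.1).

The function $\psi$ is $C^\infty$ and $|\psi'|\le1$. The coordinatewise derivative of $w$ is the sum of two operators. The first is a shift with weights $3\psi'(a_n)\exp(-\rho_{n+1}/2)$. It has norm at most $3$ and is norm continuous in $a$. The second has rows $-w_n(a)R_na$, and its squared Hilbert–Schmidt norm is
$$
\sum_nw_n^2\rho_n\le9\int_0^\infty s\exp(-s)\,ds=9.
$$
The part of this sum with $n>k$ is at most $9\rho_k^2$, and each row is continuous. So the second operator is norm continuous as well. $\square$

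Write $\Omega_r=\{(t,x)\in\mathbb R\times\ell^2\mid |t|\le r,\ \|x\|\le r\}$.

**Lemma 4.2.** *For $r>0$ and $\varepsilon\in(0,1]$ there are a countable family $\mathcal F\subset\mathcal A(\mathbb R\times\ell^2)$ and an admissible map $F:\mathbb R\times\ell^2\to\ell^2$ such that:*

*(a) $p'(t,x)(1,F(t,x))=0$ for all $p\in\mathcal F$ and all $(t,x)$;*

*(b) $\|F\|\le\varepsilon$ on $\Omega_r$;*

*(c) $\mathcal F$ separates $(t,x)$ from $(t',z)$ whenever $t>0>t'$.*

**Proof.** Regard the state space as a Hilbert sum of copies of $\ell^2$, and write $x=(x_m)_{m\ge1}$. Let $J_+$ and $J_-$ be the isometries of $\ell^2$ moving coordinate $n$ to positions $2n$ and $2n-1$, respectively. Take a smooth scalar function $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$, and put $\Theta(s)=\chi(s)J_++\chi(-s)J_-$.

Let $a_m=\alpha4^{-m}$, where $\alpha>0$ and $3\alpha\|\Theta'\|_\infty\le\varepsilon/4$. With $w$ from Lemma 4.1, set
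$$
W_m(t,b)=a_m\Theta(2^mt)\,w(b/a_{m+1}).
$$
Then
$$
\|\partial_bW_m\|\le24,\qquad \|\partial_tW_m\|\le2^{-m}\varepsilon/4,\qquad
\partial_bW_m(t,b)\,\partial_tW_{m+1}(t,b')=0, \tag{4.2}
$$
the last identity holding for the same reason as (3.3). Choose a decreasing positive sequence $(\eta_m)$ with
$$
\eta_m\le\min\{a_m/6,\ 2^{-m}\varepsilon/4\},\qquad \sum_{k\ge2}k\,25^k\eta_{k-1}\le\varepsilon/2.
$$

Each coordinate $W_{mn}$ is a smooth function of $t$, one coordinate of $b$, and one quadratic form $\|R_kb\|^2$. By the $C^1$ Weierstrass theorem in three variables, there is $P_{mn}\in\mathcal A(\mathbb R\times\ell^2)$ such that $P_{mn}-W_{mn}$ and its derivative are bounded by $2^{-n}\eta_m$ on $\Omega_{r+m+n}$.

Thus $P_m=(P_{mn})_n$ is a $C^1$ map into $\ell^2$ with admissible derivative. On $\Omega_{r+m}$, the map $P_m-W_m$ and its derivative are bounded by $\eta_m$. Let $\mathcal F$ consist of the polynomials
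$$
p_{mn}(t,x)=x_{mn}-P_{mn}(t,x_{m+1}).
$$

Put $A_m=\partial_bP_m(t,x_{m+1})$ and $B_m=\partial_tP_m(t,x_{m+1})$. Define $F=(F_m)$ by
$$
F_m=B_m+\sum_{k>m}A_m\cdots A_{k-1}B_k. \tag{4.3}
$$
Fix $i\ge1$. On $\Omega_{r+i}$ and for $m\ge i$, (4.2) gives
$$
\|A_m\|\le25,\qquad \|B_m\|\le2^{-m}\varepsilon/2,\qquad
\|A_mB_{m+1}\|\le\eta_m+24\eta_{m+1}\le25\eta_m.
$$
The finitely many $A_m,B_m$ with $m<i$ are bounded there. Hence, for $k>i$ and $m<k$,
$$
\|A_m\cdots A_{k-1}B_k\|\le c_i25^k\eta_{k-1},
$$
where $c_i$ is a constant and $c_1=1$. So the terms in (4.3), summed over both $m$ and $k$, form an absolutely and uniformly convergent series on each $\Omega_{r+i}$. Thus $F$ is admissible, and the case $i=1$ gives (b). Moreover $F_m=B_m+A_mF_{m+1}$, which is (a).

For (c), suppose that all $p_{mn}$ agree at $(t,x)$ and $(t',z)$, where $t>0>t'$. Put $\xi_m=x_m/a_m$ and $\zeta_m=z_m/a_m$. For all large $m$,
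$$
\big\|\xi_m-\zeta_m-J_+w(\xi_{m+1})+J_-w(\zeta_{m+1})\big\|\le2\eta_m/a_m\le1/3. \tag{4.4}
$$
Let $N_m$ be the last $k$ with $\max\{\|R_k\xi_m\|,\|R_k\zeta_m\|\}\ge1$, or $0$ if there is none. Take $k=N_{m+1}$. By Lemma 4.1, one of $R_{k+1}w(\xi_{m+1})$ and $R_{k+1}w(\zeta_{m+1})$ has norm greater than $7/3$.

The ranges of $J_+$ and $J_-$ have disjoint supports, and neither map decreases an index. So (4.4) gives $\|R_{k+1}(\xi_m-\zeta_m)\|>2$. Hence $N_m>N_{m+1}$ for all large $m$, a contradiction. $\square$

The degrees in Lemma 4.2 are not controlled. The next lemma is the reduction of [13,14], in the form we need.

**Lemma 4.3.** *For $p\in\mathcal A(H)$ there are $k\ge1$ and $\pi_i\in\mathcal A(H\times\mathbb R^{i-1})$, $1\le i\le k$, such that the algebra generated by*
$$
p(x),\qquad s_i+\pi_i(x,s_1,\dots,s_{i-1})\quad(1\le i\le k)
$$
*is generated by finitely many polynomials of degree at most three.*

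**Proof.** Start with the generators $p$ and $s_1$. Write each generator as a constant plus a sum of products of linear and quadratic forms. The weight of a product is the sum of the degrees of its factors.

Suppose the largest weight is $d\ge4$. In a generator $q$ containing a product of this weight, factor that product as $PQ$, with weights $2$ and $d-2$. Introduce new variables $s,s'$, adjoin the generators $s+P$ and $s'+Q$, and replace $q$ by $q-(s+P)(s'+Q)$.

This replacement does not change the enlarged algebra. It exchanges $PQ$ for $-sQ-s'P-ss'$, so the number of products of weight $d$ decreases and no larger weight appears. After finitely many steps, all weights are at most three. $\square$

**Theorem 4.4.** *There are an injective polynomial map $g:\ell^2\to\ell^2$ of degree three, an infinite-dimensional closed subspace $H_0\subset\ell^2$ with orthogonal projection $P_0$, and an admissible map $\Pi:\ell^2\to\mathcal L(H_0,\ell^2)$ such that*
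$$
P_0\Pi(x)=I_{H_0},\qquad g'(x)\Pi(x)=0\qquad\text{for all }x\in\ell^2. \tag{4.5}
$$
*In particular, $\ker g'(x)$ is infinite-dimensional at every point.*

**Proof.** *Step 1: separating all points.* Let $H=\bigoplus_{j\ge0}H_j$ be a Hilbert sum of copies of $\ell^2$. List all pairs consisting of a coordinate functional and a rational number as $(\ell_j,r_j)_{j\ge1}$. Allowing repetitions, arrange that $\ell_j$ belongs to a block of index less than $j$.

Lemma 4.2 with $r=j+|r_j|$ and $\varepsilon=2^{-j}$ gives $\mathcal F_j$ and $F^{(j)}$. By part (c), the countable family
$$
x\mapsto p(\ell_j(x)-r_j,x_j),\qquad j\ge1,\quad p\in\mathcal F_j, \tag{4.6}
$$
separates the points of $H$.

For $v\in H_0$, define $h=\Pi_0(x)v$ recursively by
$$
h_0=v,\qquad h_j=\ell_j(h)\,F^{(j)}(\ell_j(x)-r_j,x_j).
$$
On a fixed ball, let $b_j$ be the supremum of the norm of the last factor. Every $b_j$ is finite, and $b_j\le2^{-j}$ for large $j$. The partial operators $v\mapsto(h_0,\dots,h_j)$ are therefore bounded by $\prod_l(1+b_l)$ and converge in operator norm, uniformly on that ball. So $\Pi_0$ is admissible. By Lemma 4.2(a), the derivative of each function (4.6) annihilates $\Pi_0(x)v$.

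*Step 2: reducing the degree.* Apply Lemma 4.3 to the functions (4.6) in turn, using fresh variables each time. List the new variables in order as $s_1,s_2,\dots$, with associated polynomials $\pi_i(x,s_1,\dots,s_{i-1})$. We work on the Hilbert space $H\oplus\ell^2$, with points $(x,\sigma)$, and put $s_i=\sigma_i/\alpha_i$ for constants $\alpha_i>0$ to be chosen.

Define linear functionals of $v\in H_0$ recursively by
$$
d_i(v)=-\pi_i'(x,s_1,\dots,s_{i-1})\big(\Pi_0(x)v,d_1(v),\dots,d_{i-1}(v)\big).
$$
Once $\alpha_1,\dots,\alpha_{i-1}$ are fixed, $d_i$ is an admissible $H_0^*$-valued function of $(x,\sigma)$ that does not depend on $\alpha_i$. Choose $\alpha_i$ so that $\alpha_i\|d_i\|\le2^{-i}$ on the ball of radius $i$. Then
$$
\Pi(x,\sigma)v=\big(\Pi_0(x)v,(\alpha_id_i(v))_i\big)
$$
defines an admissible map with $P_0\Pi=I_{H_0}$.

The functions (4.6) and $s_i+\pi_i$ have zero derivative along $\Pi v$. They also separate points, since their values determine first $x$ and then $s_1,s_2,\dots$. By Lemma 4.3, the algebra they generate has countably many generators $g_i$ of degree at most three. These generators have the same two properties.

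Scale $g_i$ so that each of its homogeneous parts has norm at most $2^{-i}$, and identify $H\oplus\ell^2$ with $\ell^2$. Then $g=(g_i)$ is an injective polynomial map of degree at most three satisfying (4.5). Its degree cannot be smaller, because every map $q$ of degree at most two satisfies the midpoint identity (cf. [20])
$$
q(x+h)-q(x-h)=2q'(x)h. \tag{4.7}
$$
$\square$

We finish with the consequences for vector and scalar optimization.

**Theorem 4.5.** *Let $X$ be an infinite-dimensional Hilbert space, let $K$ not be CEL, and let $e_k\in K\setminus\{0\}$ with $\sum_k\|e_k\|<\infty$.*

*(i) There are a polynomial $f:X\to Y$ of degree three and admissible maps $h_k:X\to X$ such that every point is a Pareto minimum of $f$ and $f'(x)h_k(x)=-e_k$ for all $x,k$. Hence (1.1) fails at every point for every $e=e_k$.*

*(ii) If $f$ has degree at most two and every point is a Pareto minimum, then (1.1) holds at every point for every $e\in K\setminus\{0\}$.*

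**Proof.** (ii) By (4.7), $-e\notin f'(x)(nB_X)+K$. This convex set is closed because $B_X$ is weakly compact. Separation gives $y_n^*\in K^+$ with $y_n^*(e)>n\|y_n^*\circ f'(x)\|$. It remains to normalize.

(i) By composing with an orthogonal projection, we may assume $X=\ell^2$. Let $(v_k)$ be orthonormal in $H_0$ and take $(y_i)$ as in (3.7). With $g$ and $\Pi$ from Theorem 4.4, put
$$
f(x)=-\sum_k\langle x,v_k\rangle e_k+\sum_ig_i(x)y_i,\qquad h_k(x)=\Pi(x)v_k.
$$
If $f(x)-f(z)\in K$, Lemma 3.3 gives $g(x)=g(z)$, so $x=z$. By (4.5), $f'h_k=-e_k$. Thus $y^*(e_k)=1$ implies $\|y^*\circ f'(x)\|\ge1/\|h_k(x)\|$, which excludes (1.1). The degree is exactly three by (ii). $\square$

**Corollary 4.6.** *Let $g$ be as in Theorem 4.4 and let $v\in H_0$ be a unit vector. For every $y\in g(\ell^2)$, the problem*
$$
\min\,\langle v,x\rangle\quad\text{such that }g(x)=y
$$
*has a unique solution. Nevertheless, for every $r>0$,*
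$$
\inf\big\{\|v+g'(x)^*\lambda\|\ \big|\ \|x\|\le r,\ \lambda\in\ell^2\big\}>0.
$$

**Proof.** The feasible set is a singleton. By (4.5), $\langle v+g'(x)^*\lambda,\Pi(x)v\rangle=1$, and $\Pi$ is bounded on bounded sets. $\square$

So the KKT residual cannot tend to zero in norm along any bounded sequence of points, whatever the multipliers and the right-hand side. In particular, the weak closedness hypothesis of [9, Proposition 3.3] cannot be replaced by polynomial data together with a generic choice of feasible right-hand side.
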